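# Sequential Minimum Energy Designs Can Collapse Onto the Global Minimum

Claude

*Autonomous unpublished manuscript*

The sequential minimum energy design (SMED) is meant to place its runs where an unknown response is large. It is shown that its rule for discarding poor runs can make it do the opposite as the run size $n$ grows. Consider the recommended tuning, a $C^2$ response on $[0,1]^p$ with an interior global minimizer, and any interpolating surrogates that stay bounded in $C^2$. Then all but $O(n^{3/4+1/p})$ of the first $n$ runs return nearly the lowest response observed so far. For a unique nondegenerate interior minimizer and sufficiently accurate surrogates, the design converges to a point mass at the minimizer if and only if $p\ge5$. The results cover Gaussian kriging when the correlation parameters stay in a compact range and the response lies in the corresponding native space. With an exact surrogate, the critical decay rate of the discarding threshold over all continuous responses is $n^{-3/2}$ in every dimension, whereas the recommended rate is $n^{-1/p}$.

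KEY WORDS: Computer experiments; Global optimization; Kriging; Limiting distribution; Riesz energy; Space-filling designs.

## 1. INTRODUCTION

An engineer who optimizes an expensive computer model often wants many well-separated settings with a high response. A statistician who explores an expensive density wants much the same. Joseph, Dasgupta, Tuo, and Wu (2015), hereafter JDTW, proposed SMED for both tasks. It treats the runs as charged particles, assigns large charges where a fitted surrogate is small, and adds each run at the position of least potential energy. To protect against a poor start, runs whose responses fall below a slowly decreasing threshold are left out of the energy.

The available theory concerns designs without this threshold. Borodachov, Hardin, and Saff (2008) and Joseph et al. (2019) found the limiting distribution of globally optimal designs. For one-point-at-a-time constructions, JDTW cite a heuristic argument of Wang (2011), while López García and Saff (2010) and Bilyk et al. (2026) obtained rigorous results on greedy energy sequences. In this literature every point repels the others. The competing expected improvement algorithm has both convergence rates (Bull 2011) and counterexamples (Yarotsky 2013). We know of no corresponding theorem for SMED.

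JDTW cautioned that a poor initial design and an inaccurate surrogate may cause important regions to be missed. We find a different failure, which occurs even with a perfect surrogate and whatever the initial design. A discarded run does not repel its successors, so the region below the threshold keeps looking empty however often it is sampled. We determine when this effect absorbs almost the whole budget, the exact order of the number of runs that escape it, and how fast the threshold must fall to prevent it.

Section 2 describes the algorithm and the assumptions on the surrogate. Section 3 states the main results. Section 4 applies them to optimization and to simulation from densities, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. SEQUENTIAL DESIGNS WITH A THRESHOLD

### 2.1 The Algorithm

Let $f$ be a continuous response on $\mathcal X=[0,1]^p$, with large values preferred. Start from any design $x_1,\dots,x_{n_0}$ whose responses are not all equal. For $n\ge n_0$, let $\hat f_n$ be a continuous surrogate with $\hat f_n(x_i)=f(x_i)$ for $i\le n$. Following Section 4.2 of JDTW, put
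$$g=f-\min_{\mathcal X}f,\qquad \hat g_n=\hat f_n-\min_{\mathcal X}\hat f_n .$$
The intended limiting density is $g/\int g$.

Fix $k>0$, $a>0$, and $0<\tau<1$, and define
$$\tau_n=\tau\,(n_0/n)^a,\qquad \Delta_n=\tau_n\max_{i\le n}\hat g_n(x_i),\qquad I_n=\{i\le n:\hat g_n(x_i)>\Delta_n\}.$$
The runs indexed by $I_n$ are called *active* at step $n$. The next run $x_{n+1}$ is any minimizer over $\mathcal X$ of
$$U_n(x)=\sum_{i\in I_n}\frac{1}{\{\hat g_n(x)\hat g_n(x_i)\}^{k/(2p)}\,|x-x_i|^k}.\tag{1}$$
This is Equation (11) of JDTW. Their *recommended tuning* is $k=4p$, $a=1/p$, and $\tau=0.01$. All our results hold however ties are broken.

Write $N_n(A)$ for the number of the first $n$ runs that lie in $A$, counted with repetition, and let $\mathcal P_n=N_n/n$. A *limit* of the design is a weak subsequential limit of $\mathcal P_n$. Cubes are closed and axis-parallel, with positive side.

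### 2.2 The Surrogate

We use two conditions, where $s\ge1$ is an integer.

- **(B$_s$)** $f\in C^s(\mathcal X)$ and $\sup_n\|\hat f_n\|_{C^s(\mathcal X)}<\infty$.
- **(A)** $\|\hat f_n-f\|_\infty=o(\tau_n)$.

The *exact surrogate* $\hat f_n=f$ satisfies (A), and it satisfies (B$_s$) when $f\in C^s$. For a fitted surrogate, (A) needs proof, because the design on which it is fitted may be collapsing. Put
$$\alpha=\frac pk+\frac a2 .$$
Under the recommended tuning, $\alpha\le3/4$.

**Proposition 1.** Let $\hat f_n$ be the ordinary kriging predictor on the distinct sites among $x_1,\dots,x_n$, with correlation function $\exp(-\sum_l\theta_lh_l^2)$. At each step the $\theta_l$ may be chosen by any rule from a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. Suppose that $f$ is a constant plus a member of the native (reproducing kernel Hilbert) space of $\exp(-\theta_-|h|^2)$. Then (B$_s$) holds for every $s$. If $\alpha<1$, then $\|\hat f_n-f\|_\infty=O(n^{-b})$ for every $b>0$, so (A) holds too.

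## 3. LIMITING DISTRIBUTION

### 3.1 Collapse

Call a global minimizer of $f$ *flat of order $s$* if all partial derivatives of orders $1,\dots,s-1$ vanish there. Every interior minimizer of a differentiable response is flat of order 2. Put
$$\beta=\frac pk+a\Big(1+\frac ps\Big).\tag{2}$$

**Theorem 1.** Assume (B$_s$), and suppose that some global minimizer of $f$ is flat of order $s$. Then there is a constant $C$ such that all but $O(n^\beta)$ of the indices $i\le n$ satisfy
$$f(x_i)\le\min_{j\le i}f(x_j)+Ci^{-a}.$$
If (A) also holds, $\min_{j\le i}f(x_j)$ can be replaced by $\min_{\mathcal X}f$. In that case, when $\beta<1$, every limit of the design is supported on the global minimizers of $f$.

The mechanism is easiest to see with the exact surrogate. If a new run is below the threshold, it adds no term to (1), and its location stays optimal until the active set changes. A pile of runs forms there. The falling threshold eventually activates the pile, but by then a new empty region is available closer to the minimizer. The term $p/k$ in (2) accounts for the repulsion from old piles. The other term accounts for the charge and width of the empty region.

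### 3.2 Sharpness

The next two theorems show that the exponent in Theorem 1 cannot be lowered when $\beta\le1$, and that the flatness assumption cannot be dropped.

**Theorem 2.** Assume (A), (B$_s$), and $\alpha<1$. Let $x_*$ be a global minimizer that is flat of order $s$, and suppose that $g(x)\ge c|x-x_*|^s$ on $\mathcal X$ for some $c>0$.

1. For every cube $A\subset\mathcal X$ not containing $x_*$, $N_n(A)\asymp n^{\min(\beta,1)}$ as $n\to\infty$.
2. $\mathcal P_n$ converges to the point mass at $x_*$ if and only if $\beta<1$.
3. If $\beta=1$, there is $c'>0$ such that every limit has an atom at $x_*$ with mass in $[c',1-c']$.

Say that the design is *comparable to the target* if every limit has a density between $C^{-1}g/\int g$ and $Cg/\int g$, where $C$ depends only on $p$ and $k$.

**Theorem 3.** Assume (A), $\alpha<1$, and $a>1/(p+1)$. If $f\in C^1(\mathcal X)$ and $\nabla f\ne0$ at every global minimizer, then the design is comparable to the target.

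The minimizers in Theorem 3 necessarily lie on the boundary of $\mathcal X$.

### 3.3 Choice of the Threshold

Formula (2) suggests lowering the threshold faster. The following result identifies the critical exponent for protecting all continuous responses.

**Theorem 4.** Let $k>p$ and use the exact surrogate.

1. If $a>2(1-p/k)$, then for every continuous $f$ only finitely many runs are ever inactive, and the design is comparable to the target.
2. If $a<2(1-p/k)$, then for every initial design of $n_0\ge2$ distinct points there is a continuous $f$ for which a point mass at a global minimizer is a limit of the design.

For $k=4p$ the critical exponent is $3/2$ in every dimension. Leaving aside the critical case, a power-law threshold is therefore safe for all continuous responses only when it eventually discards no new run.

## 4. APPLICATIONS

Throughout this section we use the recommended tuning, for which $\beta=1/4+1/p+1/s$.

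### 4.1 Optimization of Black-Box Functions

Combining Proposition 1 with Theorems 1–3, and taking $s=2$, gives the following.

**Corollary 1.** Let $f$ and the kriging surrogates be as in Proposition 1.

1. Let $p\ge5$. If $\nabla f$ vanishes at some global minimizer, every limit of the design is supported on the global minimizers. Otherwise the design is comparable to the target.
2. Suppose that the global minimizer is unique and interior, with positive definite Hessian. For $p\ge5$, each cube avoiding it receives order exactly $n^{3/4+1/p}$ of the first $n$ runs. For $p\le4$, each such cube receives order $n$. For $p=4$, every limit nevertheless has an atom at the minimizer.

An explicit example for part 2 is the single well $f(x)=-\exp(-\theta_-|x-x_*|^2)$ with $x_*$ interior.

JDTW assess SMED partly by counting its runs with high responses. In the collapsing case of part 1, the fraction of runs above any fixed level in $(\min f,\max f)$ tends to zero. For uniform random sampling, that fraction has a positive limit.

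The example that motivated SMED was a yield surface with regions of zero yield. A smooth response that equals its minimum on an open set has minimizers that are flat of every order. Taking $s=5$ gives $\beta<1$ for every $p\ge2$. Under (B$_5$), Theorem 1 then shows that all but a vanishing fraction of the runs return nearly the lowest yield observed, even with only two factors.

### 4.2 Simulation From Densities

For a density on $\mathbb R^p$, JDTW suggest minimizing the energy without constraints. Consider the sequential rule (1) in that setting, with $\mathcal X=\mathbb R^p$ and $\hat g_n=f$.

**Theorem 5.** Let $f\propto e^{-H}$, where $H$ is a polynomial satisfying $H(x)\ge c|x|^b-C$ for some positive $b,c,C$. Under the recommended tuning, every bounded set contains at most $n^{1/4+1/p}(\log n)^{O(1)}$ of the first $n$ runs. Thus for $p\ge2$ all the mass of $\mathcal P_n$ escapes to infinity.

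The theorem covers every nondegenerate normal density, as well as the banana-shaped density in Section 4.1 of JDTW taken on the whole plane. It does not cover a strictly positive density used unshifted on a fixed box, since the threshold then eventually falls below the minimum of the density.

## 5. CONCLUDING REMARKS

The collapse is caused by the discarding rule. It does not affect the theory of globally optimal minimum energy designs, and our results do not concern the later algorithm of Joseph et al. (2019). Theorem 4 suggests confining the rule to the initial design or lowering the threshold much faster. The positive conclusions of Theorems 3 and 4 give comparability to the target, and we do not claim convergence to it.

The results are asymptotic and do not contradict the 50-run, two-factor experiments of JDTW. They assume noiseless responses and exact minimization of (1). Proposition 1 confines the correlation parameters to a compact range, which the estimator of JDTW does not impose. We have not settled the critical case of Theorem 4, or whether an atom of mass less than one can occur in Corollary 1 when $p\le3$.

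## APPENDIX: LEMMAS AND PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Let $\gamma>0$ be the range of the initial responses. Let $G=\sup_n\max_{\mathcal X}\hat g_n$, which is finite under (A) or (B$_s$). Interpolation gives
$$\gamma\tau_n\le\Delta_n\le G\tau_n .$$
Because $\tau_n<1$, the set $I_n$ is nonempty. The function $U_n$ is continuous with values in $(0,\infty]$ and is finite somewhere, so its minimum is attained. Define
$$m_n=(\min U_n)^{p/k},\qquad M_n=\max_{n_0\le l\le n}m_l,\qquad Q_n=\sum_{i\in I_n}\hat g_n(x_i)^{-k/(2p)}.$$
From $Q_n\le n\Delta_n^{-k/(2p)}$ and $\operatorname{diam}\mathcal X=\sqrt p$ we obtain
$$Q_n^{p/k}\le Cn^{\alpha},\qquad \hat g_n(x_{n+1})^{-k/(2p)}\,Q_n\le p^{k/2}\min U_n.\tag{A.1}$$

Call run $i>n_0$ *retained* if it is active at every step $n\ge i$, and *low* if $g(x_i)\le2G\tau_i$. Under (A) we have $\|\hat g_n-g\|_\infty=o(\tau_n)$, and hence
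$$\text{every run of sufficiently large index is low or retained.}\tag{A.2}$$

### A.1 Three Lemmas

Lemma A.1 is the usual norming-set argument (see Wendland 2005). The averaging in Lemma A.2(a) is standard for Riesz energies (Kuijlaars and Saff 1998; Hardin, Saff, and Whitehouse 2012).

**Lemma A.1.** Let the $s$th directional derivatives of $u\in C^s(\mathcal X)$ be bounded by $B$. There is $C_1=C_1(p,s)\ge1$ such that the following hold for all sufficiently small $r$, depending only on $p$ and $s$.

(a) If $|u|\le\eta$ on a cube $K\subset\mathcal X$ of side $r$, then $|u|\le C_1(\eta+Br^s)$ at all points of $\mathcal X$ within distance $r$ of $K$.

(b) If $u$ has a zero in every cube of side $3r$ in $\mathcal X$, then $|u|\le C_1Br^s$ on $\mathcal X$.

*Proof.* On a part of $\mathcal X$ of diameter $O(r)$, $u$ differs by $O(Br^s)$ from a Taylor polynomial $T$ of degree $s-1$. Part (a) follows by rescaling, since all norms on such polynomials are equivalent.

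For (b), the same equivalence gives $|\nabla T|\le C\sup|T|/(Jr)$ on any cube of side $Jr$, the supremum being over that cube. For $J\ge3$, each point of the cube is within $3r\sqrt p$ of a zero of $u$ in the cube. Choosing $J=J(p,s)$ large gives $\sup|T|\le O(Br^s)+\frac12\sup|T|$. Such cubes cover $\mathcal X$. ∎

**Lemma A.2.**

(a) Let $k>p$. Suppose that a cube $A\subset\mathcal X$ contains $\nu$ active runs and that $\lambda=\min_A\hat g_n>0$. Then, with $C$ depending only on $p$ and $k$,
$$m_n\le \frac{C}{|A|}\Big(\frac{\nu}{\lambda}+\frac{Q_n^{p/k}}{\sqrt\lambda}\Big).$$

(b) For $i\in I_n$,
$$|x_{n+1}-x_i|\ge\{\hat g_n(x_{n+1})\hat g_n(x_i)\}^{-1/(2p)}m_n^{-1/p}\ge(Gm_n)^{-1/p}.$$
Consequently, at most $C(1+M_n)$ of the first $n$ runs are retained.

(c) If $z\in\mathcal X$ satisfies $|x_{n+1}-x_i|\le L|z-x_i|$ for all $i\in I_n$, then $\hat g_n(z)\le L^{2p}\hat g_n(x_{n+1})$.

*Proof.* (a) Let $A'$ be the concentric cube with half the side. If $\nu\ge1$, remove from $A'$ the balls of radius $\rho=c(|A|/\nu)^{1/p}$ about the active runs in $A$, with $c$ so small that half the volume remains. Over the remainder, the average of $\sum|x-x_i|^{-k}$, summed over those runs, is at most
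$$C\nu\rho^{p-k}/|A|\le C(\nu/|A|)^{k/p}.$$
Runs outside $A$ are at distance at least $|A|^{1/p}/4$ from $A'$. Hence some $x\in A'$ satisfies
$$U_n(x)\le C\{\nu/(\lambda|A|)\}^{k/p}+C\lambda^{-k/(2p)}|A|^{-k/p}Q_n .$$
This also holds when $\nu=0$. Raise it to the power $p/k<1$.

(b) Each term of $U_n(x_{n+1})$ is at most $m_n^{k/p}$, which gives the inequality. The retained runs among the first $n$ are therefore $(GM_n)^{-1/p}$-separated, and a volume comparison bounds their number.

(c) Compare $U_n(x_{n+1})\le U_n(z)$ using $|z-x_i|^{-k}\le L^k|x_{n+1}-x_i|^{-k}$. ∎

Note that $\alpha<1$ implies $k>p$. Applying part (a) to a cube on which $g>0$ and using (A.1), we find that
$$\text{(A) and }\alpha<1\quad\Longrightarrow\quad M_n\le Cn.\tag{A.3}$$

**Lemma A.3.** Assume (A) and $k>p$. If all but finitely many runs are retained and $Q_n=o(n^{k/p})$, then the design is comparable to the target.

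*Proof.* Lemma A.2(b) gives $n=O(M_n)$, so the step $l\le n$ at which $M_n$ is attained tends to infinity. For each cube $A\subset\mathcal X$ we claim that
$$c\,M_n|A|\min_Ag-o(n)\ \le\ N_n(A)\ \le\ C\,M_n|A|\max_Ag+o(n),\tag{A.4}$$
where $c$ and $C$ depend only on $p$ and $k$.

The lower bound is trivial if $\min_Ag=0$. Otherwise it is Lemma A.2(a) at step $l$. It implies $M_n=O(n)$. For the upper bound, fix $\varepsilon>0$. By Lemma A.2(b), those of the first $n$ runs that lie in $A$ are $\{(\max_Ag+\varepsilon)M_n\}^{-1/p}$-separated, apart from a bounded number. Compare volumes and let $\varepsilon\to0$.

Now sum (A.4) over a fine subdivision of $\mathcal X$ into equal cubes, each point lying in at most $2^p$ of them. For large $n$, this places $M_n\int g/n$ between two positive constants depending only on $p$ and $k$. Substitute into (A.4) and pass to a weak limit, enlarging $A$ slightly for the upper bound. The limit gives $A$ a mass between $c|A|\min_Ag/\int g$ and $C|A|\max_Ag/\int g$. It is therefore absolutely continuous, and Lebesgue differentiation gives the bounds on its density. ∎

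### A.2 Proof of Proposition 1

*Boundedness.* Write $f=\mu+f_0$, and let $\|\cdot\|_\theta$ be the native norm on $\mathbb R^p$. The spectral density of the correlation function is that of $N(0,2\operatorname{diag}\theta)$. It is at least $(\theta_-/\theta_+)^{p/2}$ times the spectral density for $\theta_-$, so $\|f_0\|_\theta\le C$ uniformly in $\theta$.

Let $y$ be the response vector and $R$ the correlation matrix. The estimated mean $\hat\mu$ minimizes $(y-t\mathbf 1)'R^{-1}(y-t\mathbf 1)$ over $t$. Thus
$$\|\hat f_n-\hat\mu\|_\theta^2\le(y-\mu\mathbf 1)'R^{-1}(y-\mu\mathbf 1)\le\|f_0\|^2_\theta .$$
For a unit vector $v$ and $j\ge0$, Fourier inversion and the Cauchy–Schwarz inequality give
$$|\partial_v^ju|\le\|u\|_\theta\{(2\theta_+)^j(2j-1)!!\}^{1/2}\le\|u\|_\theta(4\theta_+)^{j/2}\sqrt{j!}.\tag{A.5}$$
Interpolation at $x_1$ now bounds $\hat\mu$, and (B$_s$) follows for every $s$.

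*One cube is filled at a polynomial rate.* The functions $\hat g_n$ are uniformly Lipschitz and are at least $\gamma$ at the best initial run. So $\hat g_n\ge\gamma/2$ on some fixed cube $A\subset\mathcal X$. Choose $\varepsilon>0$ with
$$2p\varepsilon<a,\qquad 2p^2\varepsilon<1,\qquad p\varepsilon<1-\alpha .$$
Let $N$ be large and $h=N^{-\varepsilon}$. Suppose that some $z\in A$ is at distance at least $h$ from $x_1,\dots,x_N$.

For $N/2\le n<N$ we then have $\min U_n\le U_n(z)\le CQ_nh^{-k}$. By (A.1),
$$\hat g_n(x_{n+1})\ge ch^{2p}\ge2\Delta_n,\qquad m_n\le CN^\alpha h^{-p}.$$
By the first bound and the Lipschitz property, $x_{n+1}$ is at distance at least $ch^{2p}$ from every inactive run. By the second bound and Lemma A.2(b), it is at distance at least $chN^{-\alpha/p}$ from every active run. Comparing volumes gives $N\le C(h^{-2p^2}+N^\alpha h^{-p})$, which is false for large $N$.

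So no such $z$ exists. Applying this to points at distance at least $h$ from $\partial A$ shows that every point of $A$ is within $(1+\sqrt p)h$ of one of the first $N$ runs lying in $A$.

*Accuracy everywhere.* By (A.5), the error $f-\hat f_N$ is within $\eta_j=C^{j+1}/\sqrt{j!}$ of a polynomial $T$ of degree $j$ on $\mathcal X$. The error vanishes at the runs, so Markov's polynomial inequality gives
$$\sup_A|T|\le\eta_j+Cj^2h\sup_A|T|.$$
Take $j=\lfloor ch^{-1/2}\rfloor$ with $c$ small. Then $\sup_A|T|\le2\eta_j$. Chebyshev's growth bound along lines through the center of $A$ gives $\sup_{\mathcal X}|T|\le C^j\sup_A|T|$. Hence $\|f-\hat f_N\|_\infty\le C^{j+1}/\sqrt{j!}$ with $j\asymp N^{\varepsilon/2}$, which decays faster than every power of $N$. ∎

### A.3 Proof of Theorem 1

Let $x_*$ be the flat minimizer. Let $B>0$ bound the $s$th directional derivatives of $f$, $\hat f_n$, and $f-\hat f_n$. For large $n$, define
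$$\eta=\frac{\Delta_n}{2C_1},\qquad r^s=\frac{\eta}{(2C_1+p^{s/2}+1)B}.$$
We claim that there is $z\in\mathcal X$ with
$$\hat g_n(z)\ge\eta\quad\text{and}\quad|z-x_i|\ge r\ \text{ for all }i\in I_n.\tag{A.6}$$

Suppose first that some cube of side $3r$ in $\mathcal X$ contains none of $x_1,\dots,x_n$. Let $K$ be its central cube of side $r$. Either a point of $K$ satisfies (A.6), or $\hat g_n<\eta$ on $K$.

Suppose instead that every such cube contains a run. Lemma A.1(b), applied to $f-\hat f_n$, gives $\|\hat g_n-g\|_\infty\le2C_1Br^s$. On a cube $K\subset\mathcal X$ of side $r$ containing $x_*$, Taylor's theorem gives $g\le Bp^{s/2}r^s$. So $\hat g_n<\eta$ on $K$.

It remains to prove (A.6) when $\hat g_n<\eta$ on some cube $K$ of side $r$. Slide $K$ inside $\mathcal X$ toward a maximizer of $\hat g_n$, and stop when $\max_K\hat g_n=\eta$. Let $z$ attain this maximum. By Lemma A.1(a),
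$$\hat g_n\le C_1(\eta+Br^s)\le\Delta_n$$
within distance $r$ of $z$. No active run lies there, which proves (A.6).

It follows that $\min U_n\le n(\eta\Delta_n)^{-k/(2p)}r^{-k}$, and hence
$$M_n\le Cn^\beta.\tag{A.7}$$
By Lemma A.2(b), only $O(n^\beta)$ of the first $n$ runs are retained.

Now suppose that $i>n_0$ and $f(x_i)-\min_{j\le i}f(x_j)>G\tau_i$. For every $n\ge i$, interpolation gives $\min\hat f_n\le\min_{j\le i}f(x_j)$, so $\hat g_n(x_i)>G\tau_i\ge\Delta_n$. Thus run $i$ is retained, and the first assertion follows. The second follows from (A.2), and the last is immediate from the second. ∎

### A.4 Proof of Theorem 2

Here $g(x)\asymp|x-x_*|^s$. Let $b=\min(\beta,1)$, and note that $\alpha<b$. By (A.3) and (A.7), $M_n\le Cn^b$. By (A.2) and Lemma A.2(b),
$$\#\{i\le n:\text{ run }i\text{ is not low}\}\le C(1+M_n).\tag{A.8}$$

*Step 1: $g(x_{n+1})\ge c\tau_n$ for large $n$.* Active runs satisfy $g(x_i)\ge\gamma\tau_n/2$. They are therefore at distance at least $2\rho_n$ from $x_*$, where $\rho_n=c\tau_n^{1/s}$. Choose $z_n\in\mathcal X$ with $|z_n-x_*|=\rho_n$. Then
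$$\hat g_n(z_n)\ge c\tau_n,\qquad |z_n-x_i|\ge\rho_n\quad(i\in I_n).\tag{A.9}$$
If $|x_{n+1}-x_*|\ge\rho_n$, the claim is clear. Otherwise $|x_{n+1}-x_i|\le3|z_n-x_i|$ for all active $i$, and the claim follows from Lemma A.2(c) and (A).

*Step 2: $M_n\ge cn^b$.* By Step 1, we can fix $\varepsilon\in(0,1/2)$ so small that, for large $n$, every run with index in $J=(\varepsilon n,2\varepsilon n]$ has $g(x_i)\ge2G\tau_n$. These runs are active at every step $l\ge n$.

If at least half of them are not low, or if no run with index in $(n,2n]$ is low, then (A.8) gives $M_{2n}\ge cn$.

Otherwise, at least $\varepsilon n/3$ runs indexed in $J$ are low, and so is some $x_{l+1}$ with $n\le l<2n$. All these points have $\hat g_l\le C\tau_n$ and lie within $C\tau_n^{1/s}$ of $x_*$. Consequently,
$$U_l(x_{l+1})\ge cn\,\tau_n^{-k/p-k/s},$$
so that $m_l\ge cn^\beta$. In either case $M_{2n}\ge cn^b$. Since $M_n$ is nondecreasing, $M_n\asymp n^b$.

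*Step 3: parts 1 and 2.* A cube $A$ avoiding $x_*$ contains only finitely many low runs, so (A.8) gives $N_n(A)\le Cn^b$. The step at which $M_n$ is attained tends to infinity. Applying Lemma A.2(a) at that step gives
$$N_n(A)\ge cM_n-Cn^\alpha\ge cn^b .$$
This proves part 1. Part 2 follows, because finitely many such cubes cover the complement of any neighborhood of $x_*$.

*Step 4: part 3.* Let $\beta=1$. Part 1 bounds the atom away from one. For the lower bound, fix a closed ball $D$ about $x_*$, and suppose that $N_n(D)\le\varepsilon n$ for some large $n$.

For large $l\le n$, evaluate $U_l$ at $z_l$ and use (A.9). Runs in $D$ contribute at most $C\varepsilon n\tau_n^{-k/p-k/s}$, with $C$ independent of $D$. The others contribute at most $C_Dn\tau_n^{-k/p}$. Since $p/k+a<\beta=1$, we obtain
$$M_n\le C\varepsilon^{p/k}n+o(n).$$
Only finitely many low runs lie outside $D$, so (A.8) gives $n\le(\varepsilon+C\varepsilon^{p/k})n+o(n)$. This is impossible for a sufficiently small $\varepsilon$ that does not depend on $D$. Every limit therefore gives mass at least $\varepsilon$ to every such $D$, and hence to $\{x_*\}$. ∎

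### A.5 Proof of Theorem 3

At each global minimizer some partial derivative is nonzero. The corresponding coordinate must equal 0 or 1, and the inward derivative is positive. By compactness there are $c,t_0>0$ with the following property. Whenever $g(x)$ is sufficiently small, some unit vector $v$ satisfies $x+tv\in\mathcal X$ and $g(x+tv)\ge ct$ for $0\le t\le t_0$.

Suppose that $x_{n+1}$ is low and $n$ is large. Let $x_i$ be the nearest active run, at distance $\rho$. Apply Lemma A.2(c) with $L=2$ to $z=x_{n+1}+tv$, where $t=\min(\rho/2,t_0)$. Together with (A), this gives $ct\le C\tau_n$, so $\rho\le C\tau_n$.

Since $g$ is Lipschitz, $\hat g_n\le C\tau_n$ at both $x_{n+1}$ and $x_i$. Lemma A.2(b) then gives $m_n\ge c\tau_n^{-(p+1)}$. As $a(p+1)>1$, this contradicts (A.3).

Hence only finitely many runs are low. By (A.2), all but finitely many are retained, and by (A.1), $Q_n=o(n^{k/p})$. Lemma A.3 completes the proof. ∎

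### A.6 Proof of Theorem 4

*Part 1.* Put $w_n=g(x_{n+1})^{-k/(2p)}$. Lemma A.2(a) gives $\min U_n\le C(|I_n|^{k/p}+Q_n)$. Since $Q_n\ge c|I_n|$, (A.1) yields
$$w_n\le C\big(1+|I_n|^{k/p}/Q_n\big)\le Cn^{k/p-1}.\tag{A.10}$$
Thus $g(x_{n+1})\ge cn^{-2(1-p/k)}>G\tau_{n+1}$ for large $n$, and all but finitely many runs are retained. Each of the others is either never active or eventually always active. Therefore $Q_{n+1}=Q_n+w_n$ for large $n$.

Fix $\varepsilon>0$ and a large $N$. By (A.10), each such increment before step $N$ is at most $CN^{k/p-1}$. Once $Q_n\ge\varepsilon N^{k/p}$, each is at most $C(1+1/\varepsilon)$. Hence
$$Q_N\le\varepsilon N^{k/p}+CN^{k/p-1}+C(1+1/\varepsilon)N.$$
Because $k>p$, this shows that $Q_N=o(N^{k/p})$, and Lemma A.3 applies.

*Part 2.* Now $\alpha<1$. Choose $\kappa>0$ with $\kappa/p<a$ and $\alpha+\kappa/(2p)<1$. Take disjoint closed balls $D_j$ with centers $z_j\in\mathcal X$ and radii $r_j$. Arrange that $z_1=x_1$, that no other initial run lies in any ball, and that the balls shrink to a point $z_\infty$ outside all of them. Define
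$$f(x)=\varepsilon_j\,(1-|x-z_j|/r_j)^\kappa\quad\text{on }D_j\cap\mathcal X,$$
and $f=0$ elsewhere. Here $\varepsilon_1=1$ and $\varepsilon_j=\tau_{n_j}$ for $j\ge2$, with integers $n_0<n_2<n_3<\cdots$ to be chosen.

Then $f=g$ is continuous, $f(z_\infty)=0$, $G=1$, and $\Delta_n=\tau_n$. Lemma A.2(a), applied to a cube in the interior of $D_1$, gives $m_n\le Cn$ with $C$ independent of the $n_j$.

Each new run $x_{n+1}$ has $f>0$, so it lies in some $D_l$. Let $d=r_l-|x_{n+1}-z_l|$, and let $\rho$ be its distance to the nearest active run. Lemma A.2(b) gives $\rho\ge cn^{-1/p}$. If $d<r_l/2$, move the point toward $z_l$ by $t=\min(\rho,r_l)/2$. Lemma A.2(c) gives $(d+t)^\kappa\le2^{2p}d^\kappa$. So in all cases
$$f(x_{n+1})\ge c_l\,\varepsilon_l\,n^{-\kappa/p},\tag{A.11}$$
with $c_l$ independent of the $n_j$.

Suppose that $n_2,\dots,n_{j-1}$ have been chosen. Let $C_j$ denote constants that do not depend on $n_j,n_{j+1},\dots$ or on how ties are broken. For $n\le n_j$, all active runs lie in $D_1\cup\dots\cup D_{j-1}$, because $f\le\tau_{n_j}$ elsewhere. By (A.11),
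$$Q_n\le C_jn^{1+\kappa k/(2p^2)}.$$
Since $U_n(z_j)\le\varepsilon_j^{-k/(2p)}r_j^{-k}Q_n$, it follows that
$$M_{n_j}\le C_j\,n_j^{\alpha+\kappa/(2p)}.$$

By (A.11) and $\kappa/p<a$, all but $C_j$ of the runs in $D_1\cup\dots\cup D_{j-1}$ are retained. By Lemma A.2(b), these balls contain at most $C_jn_j^{\alpha+\kappa/(2p)}$ of the first $n_j$ runs. Choose $n_j$ so large that this is at most $n_j/j$. Then $\mathcal P_{n_j}$ converges to the point mass at $z_\infty$. ∎

### A.7 Proof of Theorem 5

The growth of $H$ implies that $U_n(x)\to\infty$ as $|x|\to\infty$, so the algorithm is well defined. We have $\Delta_n\asymp\tau_n$. For large $n$, the set $\{f\ge\Delta_n/2\}$ lies in a ball of radius $(\log n)^C$ about the origin, and $|\nabla H|\le(\log n)^{C'}$ on that ball.

Choose $z$ with $f(z)=\Delta_n/2$. Every active run satisfies $H(z)-H(x_i)\ge\log2$, so $|z-x_i|\ge(\log 2)(\log n)^{-C'}$. Evaluating $U_n$ at $z$ gives
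$$M_n\le n^{p/k+a}(\log n)^{O(1)}.$$

The separation inequality in Lemma A.2(b) holds on $\mathbb R^p$ with $G=\max f$. On a bounded set $f$ is bounded away from zero, so all but finitely many of the runs in that set are retained. Comparing volumes bounds their number among the first $n$ runs by $C(1+M_n)$. Finally, $p/k+a=1/4+1/p$. ∎
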